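# The exact price of adaptation for smooth tests in an arbitrary sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test a simple hypothesis against a sieve of exponential families, or of families with another regular link, built on an arbitrary orthonormal system. The parameters are unrestricted and distance is Hellinger distance. When the squared scores sum to at most $n/\log^4 n$, we find the exact limit of the maximin power over the sieve. It is attained by Neyman's statistics, with iterated logarithm critical values, together with a check on one-sided second moments. Without the check, the maximum of Neyman's statistics can be powerless beyond dimension $n^{2/3}$. For the Walsh system the limit fails at dimension $n^{1+\eta}$.

## 1 Introduction and statement of the main result

Let $X_1,\dots,X_n$ be iid with law $P$, and consider the hypothesis $P=P_0$. Let $1,l_1,\dots,l_k$ be orthonormal in $L_2(P_0)$, let $V_j$ be the span of $1,l_1,\dots,l_j$, and put
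$$\Lambda=\sup_x\Big(1+\sum_{m=1}^k l_m^2(x)\Big).$$
Then $k+1\le\Lambda$, and $g^2\le\Lambda\|g\|^2$ for $g\in V_k$. Norms and unlabelled integrals refer to $P_0$. The sample space, $P_0$ and the $l_m$ may change with $n$.

The alternatives form the sieve $\mathbb F_1\subset\mathbb F_2\subset\cdots$, where $\mathbb F_j$ consists of *all* laws with a density $\psi(g)$, $g\in V_j$. We make two assumptions.

**(A)** $k=k_n\to\infty$ and $\Lambda\le n/\log^4 n$.

**(L)** The link $\psi\ge0$ is continuous and $\psi(0)=1$. For some $K$ and all $t\ne0$, $\psi(t)-1$ is nonzero and has the sign of $t$, $\psi(t)\le Ke^{|t|}$, and
$$\Big|\frac1t-\frac1{\psi(t)-1}\Big|\le K .$$

Condition (A) allows $k$ of order $n/\log^4n$ for any uniformly bounded system, and of order $\sqrt n/\log^2n$ for the Legendre polynomials. Condition (L) holds for $e^t$, which gives the smooth alternatives of Neyman (1937). It also holds for $(1+t)_+$, $(1+t/2)_+^2$ and $1+\tanh t$. For a law with density $p$, write $H^2(P)=\int(\sqrt p-1)^2$.

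Neyman's statistic for $\mathbb F_j$, with its diagonal removed, is
$$U_j=\frac1n\sum_{i\ne i'}\sum_{m=1}^j l_m(X_i)l_m(X_{i'}),\qquad Y_j=\frac{U_j}{\sqrt{2j}} .$$
Bickel and Ritov (1992, 1995) studied tests that reject when one of these statistics is large, and showed that they are efficient in a weak sense. The key step was the tightness of $\max U_j/\sqrt{j\log j}$ over $j<n^{1-\eta}$. One would like to know the best power attainable over the whole sieve, and whether such a test attains it. The difficulty is that the Fisher information at $P_0$ controls only a small part of $\mathbb F_j$ when $j$ is large. A member of $\mathbb F_j$ can be far from $P_0$ and still barely move the means of the scores.

We therefore add a second statistic,
$$G=\sup\Big\{\Big|\frac1n\sum_{i=1}^n g_+^2(X_i)-\int g_+^2\Big| :\ g\in V_k,\ \|g\|\le1\Big\},$$
where $g_+=\max(g,0)$. Put
$$b_j=\sqrt{2\log\log j},\qquad a_j=b_j+b_j^{-1/2},\qquad \delta=(\log n)^{-1/4}.$$
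For $3\le J\le k$, the test $\phi_J$ rejects if
$$G>\delta\qquad\text{or}\qquad Y_j>a_j\ \text{ for some } J\le j\le k .$$
It does not depend on the link. Below, $\Phi$ is the standard normal distribution function, $c$ is a fixed real number, and $J$, $j$, $P$ may depend on $n$. The letter $C$ denotes constants that depend at most on $K$.

**Theorem 1.1** *Assume (A) and (L).*

i. *The size of $\phi_J$ is at most $\varepsilon(J)+C\delta$, where $\varepsilon(\cdot)$ is a universal function and $\varepsilon(J)\to0$ as $J\to\infty$.*

ii. *Let $J\le j\le k$ and $j\to\infty$. If $P$ is any law with $n\sum_{m\le j}(\int l_m\,dP)^2\ge\sqrt{2j}\,(b_j+c)$, the power of $\phi_J$ at $P$ is at least $\Phi(c)-o(1)$.*

iii. *For such $j$, the same bound holds if $P\in\mathbb F_j$ and $4nH^2(P)\ge\sqrt{2j}\,(b_j+c)$.*

iv. *If $J$ and $j$ are fixed, $P\in\mathbb F_j$ and $nH^2(P)\to\infty$, the power tends to one.*

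No test can do better, whatever the orthonormal system. Let
$$\mathcal A_n(c)=\bigcup_{j\le k}\Big\{P\in\mathbb F_j:\ 4nH^2(P)\ge\sqrt{2j}\,(b_k+c)\Big\}.$$

**Theorem 1.2** *Assume (A) and (L). For any tests $\phi$ with sizes $\alpha_n$,*
$$\inf_{P\in\mathcal A_n(c)}\mathrm E_P\,\phi\le\alpha_n+(1-\alpha_n)\Phi(c)+o(1).$$

Together the two theorems give the exact price of not knowing the dimension.

**Corollary 1.1** *Assume (A) and (L). The smallest possible sum of the size and the maximal type II error over $\mathcal A_n(c)$ tends to $\Phi(-c)$. This limit is attained by $\phi_J$ with $J=\lceil b_k^{1/2}\rceil+2$. For $0<\alpha<1$, the maximin power of randomized level $\alpha$ tests against $\mathcal A_n(c)$ tends to*
$$\alpha+(1-\alpha)\Phi(c).$$

**Proof** Since $J\to\infty$, the size $\alpha_n$ of $\phi_J$ tends to zero. Take $P\in\mathcal A_n(c)$, with corresponding dimension $j$. If $j\ge J$, Theorem 1.1(iii) applies because $b_j\le b_k$. If $j<J$, it applies with $J$ in place of $j$, because $P\in\mathbb F_J$ and $b_k+c\ge\sqrt J(b_J+c)$ for large $n$. So the power is at least $\Phi(c)-o(1)$ uniformly on $\mathcal A_n(c)$. To reach level $\alpha$, reject in addition with probability $\alpha-\alpha_n$, independently of the data. Theorem 1.2 gives both converses. □

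Section 5 shows that the maximum of the $Y_j$ cannot in general do this alone once $k/n^{2/3}\to\infty$. It also shows that the corollary is false for the Walsh system when $k=\lfloor n^{1+\eta}\rfloor$. Thus the power of $n$ in (A) is the right one. We do not claim that the power of the logarithm is, and we do not address the numerical computation of $G$.

In Gaussian white noise, the iterated logarithm cost of adaptation was found by Spokoiny (1996), and Fan (1996) calibrated the adaptive Neyman test by the Darling–Erdős theorem. Ingster and Suslina (2003, Chapter 7) obtained sharp adaptive limits of the above form in that model. Our lower bound uses their method of truncated likelihood ratios. For densities, Ingster (2000) and Fromont and Laurent (2006) obtained adaptive $L_2$ rates, up to constants, for particular systems. Ledwina (1994) selects the dimension by Schwarz's rule, and Portnoy (1988) treats the likelihood ratio statistic when $k^{3/2}/n\to0$. Kipnis (2026) discusses exact nonadaptive constants for the multinomial. The statistic $G$ resembles the information matrix test of White (1982), but it treats the two signs of $g$ separately. This is what lets us pass from the means of the scores to Hellinger distance over the entire model (Lemma 3.1).

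The null behavior of the $Y_j$ is found in the next section. The two theorems are proved in Sections 3 and 4, and the examples are in Section 5.

## 2 The maximum under the hypothesis

We need a moment bound and a normal approximation. The second is proved by Lindeberg's method, used for multilinear forms by Rotar' (1979).

**Lemma 2.1** *Let $\xi_1,\dots,\xi_n$ be iid centered vectors in $\mathbb R^k$ whose covariance matrix $\Sigma$ has norm at most 2. Suppose $|\xi_i|^2\le4\Lambda$ and $k\le\Lambda\le n$. For $I\subset\{1,\dots,k\}$ put $U(I)=n^{-1}\sum_{i\ne i'}\sum_{m\in I}\xi_{im}\xi_{i'm}$.*

i. *$\mathrm E\max_{a<j\le a+\ell}U((a,j])^4\le C\ell^2$.*

ii. *Let $I_1,\dots,I_S$ be disjoint, each with at least $\ell$ elements, and suppose that $\Sigma$ is the identity or $S=1$. Put $W_s=U(I_s)/\sqrt{2|I_s|}$. Let $N_s$ be independent centered normal variables with variances $\operatorname{tr}\Sigma_{I_s}^2/|I_s|$. If the partial derivatives of $\varphi$ of orders one to three are bounded by $M$, then*
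$$|\mathrm E\varphi(W)-\mathrm E\varphi(N)|\le CMS^3\ell^{-1/2}.$$

**Proof** Let $\gamma_i$ be independent $N(0,\Sigma)$ vectors. Restrict all vectors to a set of $\ell$ coordinates, and let each $\zeta_i$ be either $\xi_i$ or $\gamma_i$. Then $\mathrm E|\zeta_i|^2\le2\ell$ and $\mathrm E|\zeta_i|^4\le C\Lambda\ell$.

Also $\mathrm E(\zeta_i\cdot\zeta_{i'})^4\le C\Lambda^2\ell$ for $i\ne i'$. If both vectors are bounded, use $(\zeta_i\cdot\zeta_{i'})^2\le16\Lambda^2$. Otherwise integrate out a normal vector first. Let $R$ be a sum of some of the $\zeta_{i'}$, $i'\neq i$. Expanding the powers and using $\Lambda\le n$ gives
$$\mathrm E(\zeta_i\cdot R)^2\le4n\ell,\qquad \mathrm E(\zeta_i\cdot R)^4\le Cn^2\Lambda\ell,\qquad \mathrm E|R|^4\le Cn^2\ell^2. \tag{2.1}$$

For $|I|=\ell$, $U(I)$ is the sum of the martingale differences $D_i=(2/n)\,\xi_i\cdot\sum_{i'<i}\xi_{i'}$. The inequality of Burkholder (1973) and (2.1) give
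$$\mathrm EU(I)^4\le C\,\mathrm E\Big(\sum_i\mathrm E(D_i^2\mid\xi_1,\dots,\xi_{i-1})\Big)^2+C\sum_i\mathrm ED_i^4\le C\ell^2 .$$
An initial segment of an interval is a union of dyadic subintervals, at most one of each length. So the $L_4$ norm of the maximum in (i) is at most $C\sum_{r\ge0}(2^r(\ell2^{-r})^2)^{1/4}\le C\sqrt\ell$.

For (ii), replace $\xi_i$ by $\gamma_i$, one index at a time. The part of $W_s$ that involves the $i$th vector is $\Delta_s=2\zeta_i\cdot R/(n\sqrt{2|I_s|})$. Given the other vectors, the first two moments of $(\Delta_s)_s$ are the same for both choices of $\zeta_i$. By (2.1),
$$\mathrm E|\Delta_s|^3\le(\mathrm E\Delta_s^2\,\mathrm E\Delta_s^4)^{1/2}\le C/(n\sqrt\ell).$$
By Taylor's formula, the $n$ replacements change $\mathrm E\varphi$ by at most $CMS^3\ell^{-1/2}$.

After the replacements, $W_s$ is within $Cn^{-1/2}\le C\ell^{-1/2}$ in $L_2$ of
$$\big(|Z_{I_s}|^2-\operatorname{tr}\Sigma_{I_s}\big)\big/\sqrt{2|I_s|},\qquad Z=n^{-1/2}\sum\gamma_i .$$
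These $S$ variables are independent. Each is a sum of $|I_s|$ independent centered terms with third absolute moments at most $C|I_s|^{-3/2}$. Replacing those terms by normal ones costs at most $CMS\ell^{-1/2}$. □

The next theorem replaces the tightness bound of Bickel and Ritov (1995, Theorem 3.1), for an orthonormal system, by the exact boundary and the limit law.

**Theorem 2.1** *Let $P=P_0$ and $\Lambda\le n$.*

i. *$\mathrm P(Y_j>a_j\text{ for some }J\le j\le k)\le\varepsilon(J)$, where $\varepsilon(\cdot)$ is universal and tends to zero.*

ii. *If $k\to\infty$, then for every $x$,*
$$\mathrm P\Big(b_k\max_{j\le k}Y_j\le b_k^2+\tfrac12\log\log\log k-\tfrac12\log4\pi+x\Big)\to\exp(-e^{-x}).$$

**Proof** Let $Y_j^*$ be $j^{-1/2}$ times the $j$th partial sum of iid standard normal variables. For $k$ above a universal constant, put $\lambda=\log k$, $\eta=\lambda^{-1/8}$ and $j_0=\lceil\lambda^{40}\rceil$. Let $T$ and $T^*$ be the maxima of $Y_j$ and $Y_j^*$ over $j_0\le j\le k$. We first show that for all $x$,
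$$\mathrm P(T>x+3\eta)\le\mathrm P(T^*>x)+C\lambda^{-1/2}, \tag{2.2}$$
and that the same holds with $T$ and $T^*$ interchanged.

Choose $j_0<j_1<\dots<j_S=k$ with $\lambda^{-2}\le j_s/j_{s-1}-1\le3\lambda^{-2}$. Then $S\le C\lambda^3$, and each block has at least $\lambda^{38}$ elements. By Lemma 2.1(i), outside an event of probability $CS\lambda^{-4}\eta^{-4}\le C\lambda^{-1/2}$,
$$|Y_{j_{s-1}}|\le\lambda,\qquad |U_j-U_{j_{s-1}}|\le\eta\sqrt{2j_{s-1}}\qquad(j_{s-1}<j\le j_s,\ 1\le s\le S).$$
Then $T$ exceeds $\max_sY_{j_s}$ by at most $2\eta$. The same argument applies to $Y^*$.

Let $\chi$ be a fixed smooth decreasing function, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Regard $\prod_s\chi((Y_{j_s}-x)/\eta)$ as a function of the standardized sums over $(0,j_0]$ and over the $S$ blocks. Each $Y_{j_s}$ is linear in these sums with coefficients in $[0,1]$, so we may take $M=C(S/\eta)^3$ in Lemma 2.1(ii). The resulting error is $CS^6\eta^{-3}\lambda^{-19}\le C\lambda^{-1/2}$. This proves (2.2) and its reverse.

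To prove (i), first cut $[1,k]$ into intervals with endpoint ratio $1+x^{-2}$. The exponential maximal inequality on each interval gives
$$\mathrm P(T^*>x)\le Cx^2(\log k)\,e^{-x^2/2},\qquad x\ge2 .$$
Now consider the $j\le k$ with $r-1<\log\log j\le r$, where $r$ is a large integer. They satisfy $a_j\ge\sqrt{2(r-1)}+(2r)^{-1/4}$. Apply (2.2) with $k$ replaced by the largest of them. The corresponding $j_0$ is below all of them. So the probability that $Y_j>a_j$ for one of these $j$ is at most $Cr\exp(-r^{1/4})+Ce^{-r/2}$. This is summable in $r$.

For (ii), apply Lemma 2.1(i) on dyadic intervals to get
$$\mathrm P\Big(\max_{j\le j_0}|Y_j|>b_k/2\Big)\le Cb_k^{-4}\log j_0\to0 .$$
The same holds for $Y^*$. The limit in (ii), with $Y^*$ in place of $Y$, is the theorem of Darling and Erdős (1956). Since $\eta b_k\to0$, (2.2) and its reverse transfer it to $Y$. □

## 3 Proof of Theorem 1.1

The population version of $G$ is
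$$\Delta(P)=\sup\Big\{\Big|\int g_+^2\,dP-\int g_+^2\Big|:\ g\in V_k,\ \|g\|\le1\Big\}.$$
The proof splits according to its size. If $\Delta(P)$ is large, $G$ detects $P$. If it is small, the scores have nearly their null covariance, and on $\mathbb F_j$ their means account for essentially all of the Hellinger distance. We begin with this last fact. It needs no bound on the density or on the parameter.

**Lemma 3.1** *Assume (L). If $P\in\mathbb F_j$, $j\le k$, then*
$$\sum_{m\le j}\Big(\int l_m\,dP\Big)^2\ge\big(1-C\Delta(P)\big)\,4H^2(P).$$

**Proof** Let $p=\psi(g)$, $r=p-1$ and $\Delta=\Delta(P)$. We may assume that $g\ne0$ and that $\Delta$ is small. Since $r$ has the sign of $g$,
$$\int|r|g^2=\int r g_+^2-\int r(-g)_+^2\le2\Delta\|g\|^2. \tag{3.1}$$
By (L), $|r-g|\le K|g||r|$. Hence $\int gr\ge(1-2K\Delta)\|g\|^2$. Expand $g$ in $1,l_1,\dots,l_j$ and use $\int r=0$. The Cauchy–Schwarz inequality gives
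$$\Big(\sum_{m\le j}\Big(\int l_m\,dP\Big)^2\Big)^{1/2}\ge(1-2K\Delta)\|g\|. \tag{3.2}$$

Now let $z=2(\sqrt p-1)$. Where $g\ne0$,
$$\frac1z-\frac1r=\frac1{2(1+\sqrt p)}\in\big[0,\tfrac12\big].$$
So $|z-g|\le(K+\frac12)|g||z|$ everywhere. Since $|z|\le2|r|$ and $z^2\le4|r|$,
$$z^2\le g^2\big(1+(K+\tfrac12)|z|\big)^2\le g^2(1+C|r|).$$
By (3.1), $4H^2(P)=\int z^2\le(1+C\Delta)\|g\|^2$. Combine this with (3.2). □

Next we show that $G$ separates the two cases. The chaining argument is of the kind used for quadratic processes by Rudelson and Vershynin (2008).

**Lemma 3.2** *Assume (A). Under $P_0$, $\mathrm P(G>\delta)\le C\delta$. Uniformly over $P$ with $\Delta(P)\ge2\delta$, $\mathrm P(G>\delta)\to1$.*

**Proof** Let $B$ be the unit ball of $V_k$. Given the sample, put
$$\|g\|_X=\max_i|g(X_i)|,\qquad R^2=\sup_{g\in B}\sum_i g^2(X_i)\le n(1+2G).$$
For $g,h\in B$,
$$\Big(\sum_i\big(g_+^2(X_i)-h_+^2(X_i)\big)^2\Big)^{1/2}\le2R\,\|g-h\|_X .$$
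Let $\mathcal N(t)$ be the covering number of $B$ at radius $t$ in $\|\cdot\|_X$. Symmetrization and Dudley's entropy bound give
$$\mathrm EG\le\frac Cn\,\mathrm E\Big(R\int_0^{\sqrt\Lambda}\sqrt{\log\mathcal N(t)}\,dt\Big).$$

The dual Sudakov inequality states that $t\sqrt{\log\mathcal N(t)}\le C\,\mathrm E\|\gamma\|_X$, where $\gamma$ is a standard normal element of $V_k$ (Ledoux and Talagrand, 1991, Section 3.3). Here $\mathrm E\|\gamma\|_X\le C\sqrt{\Lambda\log n}$. Comparison of volumes also gives $\log\mathcal N(t)\le(k+1)\log(3\sqrt\Lambda/t)$.

Use the volume bound for $t\le\sqrt{\Lambda/(k+1)}$ and the other bound for larger $t$. The integral is at most $C\sqrt\Lambda\,(\log n)^{3/2}$. By (A),
$$\mathrm EG\le C\delta^2(1+2\,\mathrm EG)^{1/2}.$$
So $\mathrm EG\le C\delta^2$, and Markov's inequality gives the first assertion.

For the second, take $g\in B$ attaining $\Delta=\Delta(P)$. Under $P$, the variance of $n^{-1}\sum g_+^2(X_i)$ is at most $\Lambda(1+\Delta)/n$. Therefore
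$$\mathrm P(G\le\delta)\le\frac{4\Lambda(1+\Delta)}{n\Delta^2}\to0 .\qquad□$$

For a set $I\subset\{1,\dots,k\}$ of $\ell$ indices, define $Y(I)$ as $Y_j$ was defined, but summing over $m\in I$ and dividing by $\sqrt{2\ell}$. Put
$$\mu(I)=\frac{n-1}{\sqrt{2\ell}}\sum_{m\in I}\Big(\int l_m\,dP\Big)^2 .$$

**Lemma 3.3** *Assume (A) and $\Delta(P)\le2\delta$. For large $n$, $Y(I)$ has mean $\mu=\mu(I)$ and variance at most $C(1+\mu/\sqrt\ell)$ under $P$. If $\ell\to\infty$ and $\mu=o(\sqrt\ell)$, then $Y(I)-\mu$ is asymptotically standard normal.*

**Proof** Since $g^2=g_+^2+(-g)_+^2$, we have $|\int g^2dP-\|g\|^2|\le4\delta\|g\|^2$ on $V_k$. Let $g$ be a combination of the $l_m$ with $\|g\|=1$. Applying this bound to $1\pm g$ gives $|\int g\,dP|\le4\delta$. So the eigenvalues of the covariance matrix of $l=(l_m)_{m\in I}$ under $P$ are $1+O(\delta)$.

Write $l(X_i)=\nu+\xi_i$, with $\nu=\int l\,dP$. Then
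$$Y(I)=\mu+\frac{2(n-1)}{n\sqrt{2\ell}}\sum_i\nu\cdot\xi_i+\frac1{n\sqrt{2\ell}}\sum_{i\ne i'}\xi_i\cdot\xi_{i'} .$$
The second term has variance at most $C\mu/\sqrt\ell$. The third has bounded variance. By Lemma 2.1(ii) with $S=1$, it is asymptotically standard normal when $\ell\to\infty$. □

**Proof of Theorem 1.1** Part (i) follows from Theorem 2.1(i) and Lemma 3.2. In the remaining parts we may argue along subsequences. By Lemma 3.2 we may then assume $\Delta(P)\le2\delta$. Let $\mu=\mu(\{1,\dots,j\})$.

In (ii) we have $\mu\ge a_j+c-o(1)$, because $a_j-b_j\to0$. By Lemma 3.1 the same is true in (iii), because $\delta b_j\to0$. If $\mu\le2a_j$, Lemma 3.3 gives $\mathrm P(Y_j>a_j)\ge\Phi(c)-o(1)$. If $\mu>2a_j$, Chebyshev's inequality gives
$$\mathrm P(Y_j\le a_j)\le C(1+\mu)/\mu^2\to0 .$$

In (iv), replace $j$ by $\max(j,J)$. Then $\mu\to\infty$ by Lemma 3.1, and the last bound applies. □

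## 4 Proof of Theorem 1.2

We choose a block of scores at random, and then a normal parameter within that block. The likelihood ratio for a block is close to an exponential function of its statistic $Y(I)$. After truncation just below $b_k$, the average of these functions over the blocks is nearly constant under $P_0$. So only the part above the truncation can be detected.

Write $b=b_k$, $\lambda=\log k=e^{b^2/2}$ and $\kappa=\Lambda/n$. Fix $\varepsilon>0$ and put $u=b+c+\varepsilon$ and $q=\lceil b^2\rceil$. The blocks are
$$I_s=(q^{s-1},q^s],\qquad \lambda^{40}\le q^s\le k .$$
Their number is $S\sim\lambda/\log q$.

Fix a block $I=I_s$, of size $\ell$. All estimates below are uniform in $s$. Let the $\theta_m$, $m\in I$, be independent $N(0,\sigma^2)$, where
$$n\sigma^2=\tau=u\sqrt{2/\ell}.$$
For large $n$, $\tau\le1$. Put $f=\sum_I\theta_ml_m$ and $v=\sum_Il_m^2$. Then $\int v=\ell$ and $\int v^2\le\Lambda\ell$. For each $x$, $f(x)$ is normal with variance $\sigma^2v(x)\le\kappa$.

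We write $Z\preceq z$ if, for some constant $D$, $|Z|\le b^Dz$ with probability tending to one. Every fixed power of $b$ is negligible compared with every positive power of $\ell$ or of $\log n$.

**The alternatives.** Let $\rho=\int f^4e^{2|f|}$, and let $h(x,y)=\sum_Il_m(x)l_m(y)$, which is the kernel of a projection. Normal moments give $\mathrm E\rho\le C\sigma^4\Lambda\ell$ and
$$\mathrm E\Big(\int f^3\Big)^2=\sigma^6\iint\big(6h^3(x,y)+9v(x)v(y)h(x,y)\big)\le15\sigma^6\Lambda\ell .$$
Consequently
$$\frac{n|\theta|^2}{\sqrt{2\ell}}-u\preceq\ell^{-1/2},\qquad n\rho\preceq\kappa,\qquad n\int f^3\preceq\sqrt\kappa . \tag{4.1}$$
Note also that $|\theta|^4\le\rho$.

By (L), both $|\psi(t)-1-t|$ and $|\sqrt{\psi(t)}-1-t/2|$ are at most $Ct^2e^{|t|}$. So for small $\rho$ and $|t|\le1$,
$$\Big|\int\psi(t+f)-1-t\Big|\le C(t^2+\sqrt\rho).$$
By the intermediate value theorem, $p=\psi(t+f)$ is a density for some $|t|\le C\sqrt\rho$. It satisfies
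$$\|p-1-f\|^2+\|\sqrt p-1-f/2\|^2\le C\rho. \tag{4.2}$$
Call this law $P_\theta$. It belongs to $\mathbb F_{q^s}$. By (4.1) and (4.2), and since $u/q\to0$,
$$4nH^2(P_\theta)\ge\sqrt{2q^s}\,(u-o(1))$$
with prior probability tending to one. Thus $P_\theta\in\mathcal A_n(c)$ with prior probability tending to one, and it is enough to bound the average power.

By (4.2), the laws of the sample under the link $\psi$ and under the exponential link differ in total variation by at most $C\sqrt{n\rho}\to0$. We may therefore take $p=e^{f-A(\theta)}$ from now on. Expanding $\int e^f$ and using (4.1),
$$nA(\theta)-\tfrac12n|\theta|^2=\tfrac16n\int f^3+O(n\rho)\preceq\sqrt\kappa . \tag{4.3}$$

**The statistic under the mixture.** Let $r=p-1-f$, so that $\|r\|\preceq\sqrt{\kappa/n}$. For $g\in V_k$ with $\|g\|\le1$ we have $g^2\le\Lambda$ and $\int g^4\le\Lambda$. Hence
$$\Delta(P_\theta)\le\delta+\Lambda\int|f|\,1\{|f|>\delta\}+\sqrt\Lambda\,\|r\| .$$
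The middle term has expectation at most $Cn\exp(-\delta^2/2\kappa)=o(\delta)$, and the last term is $\preceq\kappa$. So $\Delta(P_\theta)\le2\delta$ with prior probability tending to one.

By Bessel's inequality, the mean of $(l_m)_{m\in I}$ under $P_\theta$ is within $\|r\|$ of $\theta$. By (4.1), $\mu(I)-u\to0$ in prior probability. Let $\bar P_s$ be the law of the sample averaged over $\theta$. Lemma 3.3 shows that
$$Y(I)-u\ \text{ is asymptotically standard normal under }\bar P_s. \tag{4.4}$$

We also need the diagonal term $Z=n^{-1}\sum_iv(X_i)-\ell$. Its mean under $P_\theta$ is $\int fv+\int rv$. The first integral has prior variance at most $\sigma^2\Lambda\ell\le\kappa\ell$. The second is at most $\|r\|\sqrt{\Lambda\ell}\preceq\kappa\sqrt\ell$ in absolute value. When $\Delta(P_\theta)\le2\delta$, the variance of $Z$ under $P_\theta$ is at most $2\kappa\ell$. Therefore $Z\preceq\sqrt{\kappa\ell}$ under $\bar P_s$. With (4.4), this shows that the event
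$$E=\{|Y(I)|\le2u,\ u|Z|\le\varepsilon\sqrt\ell\}$$
has $\bar P_s$-probability tending to one.

**The likelihood ratio.** By (4.3), $nA(\theta)\ge n|\theta|^2/2-\varepsilon$ outside a set of vanishing prior probability. Discard that set. The integral of $\prod_ip(X_i)$ over the remaining $\theta$ is at most
$$e^\varepsilon\,\mathrm E_\theta\exp\Big\{\sum_if(X_i)-\frac{n|\theta|^2}2\Big\}=e^\varepsilon(1+\tau)^{-\ell/2}\exp\Big\{\frac{\tau\big(\sqrt{2\ell}\,Y(I)+\ell+Z\big)}{2(1+\tau)}\Big\}.$$
We have
$$\frac\ell2\Big(\frac\tau{1+\tau}-\log(1+\tau)\Big)=-\frac{u^2}2+o(1).$$
So on $E$, for large $n$, the integral is at most $e^{2\varepsilon}\exp\{uY(I)-u^2/2\}$.

With $\chi$ as in Section 2, put
$$w(y)=e^{uy-u^2/2}\,\chi\big((y-b+2\varepsilon)/\varepsilon\big).$$
The last factor is 1 for $y\le b-2\varepsilon$ and 0 for $y\ge b-\varepsilon$. By (4.4), $\bar P_s(Y(I)>b-2\varepsilon)\to\Phi(c+3\varepsilon)$. Averaging over the blocks, we obtain for every test $\phi$
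$$\frac1S\sum_s\mathrm E_{\bar P_s}\phi\le\Phi(c+3\varepsilon)+e^{2\varepsilon}\,\mathrm E_{P_0}(\phi\,\bar w)+o(1),\qquad \bar w=\frac1S\sum_sw(Y(I_s)). \tag{4.5}$$

It remains to show that $\bar w$ is nearly constant under $P_0$. We have $\sup w\le e^{(b-\varepsilon)^2/2}=o(S)$. For large $n$, $w$ and its first three derivatives are bounded by $\lambda^2$. Apply Lemma 2.1(ii) to one block and to two blocks. The errors are $O(\lambda^{-16})$. With $N$ standard normal, this gives
$$\mathrm E_{P_0}w(Y(I_s))=\mathrm Ew(N)+o(1)\le\Phi(-c)+o(1),$$
and it shows that the covariances between different blocks are $o(1)$.

The variance of a single term is at most $2\sup w=o(S)$. Hence $\operatorname{Var}_{P_0}\bar w\to0$, and
$$\mathrm E_{P_0}(\phi\,\bar w)\le\alpha_n\Phi(-c)+o(1).$$
Insert this in (4.5) and let $\varepsilon\to0$. □

## 5 Two examples

In both examples the link is exponential. The first shows what happens without $G$. The system has $\sum_{m\le j}l_m^2\le2j$ for every $j$, and the alternative stays a fixed distance from the hypothesis.

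**Proposition 5.1** *Let $k$ be a power of two with $k/n^{2/3}\to\infty$ and $2k\le n/\log^4n$. There are orthonormal systems satisfying (A), and laws $P\in\mathbb F_k$ with $H^2(P)\ge1/2$, with the following property. For any critical values $a_{jn}$ with $a_{kn}\to\infty$, the test that rejects when $Y_j>a_{jn}$ for some $j\le k$ has power at $P$ equal to its size plus $o(1)$.*

**Proof** Let $P_0$ be uniform on the pairs $(x,y)\in\{1,\dots,k\}\times\{-1,1\}$. Let $l_1,\dots,l_{k-1}$ be the nonconstant Walsh functions of $x$. Let $l_k=y\,w(x)$, where $w(x)=1/k$ for $x\ne1$, and $w(1)>0$ is chosen so that $\|l_k\|=1$. Then $\Lambda\le2k$ and $\int w\le2/\sqrt k$.

Every function of $x$ lies in $V_{k-1}$. So
$$p=\frac{\exp(\theta y\,w(x))}{\cosh(\theta w(x))}$$
is the density of a law $P\in\mathbb F_k$. As $\theta\to\infty$ it tends to $1+y$, and $H^2(P)$ tends to $2-\sqrt2$. Choose $\theta$ so that $H^2(P)\ge1/2$.

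Under $P$ the coordinate $x$ is still uniform. Thus $(Y_1,\dots,Y_{k-1})$ has exactly its null distribution. Under both $P$ and $P_0$, $l_k$ has second moment 1 and mean at most $2/\sqrt k$ in absolute value. Therefore
$$\mathrm E|U_k-U_{k-1}|\le2+4n/k=o(\sqrt k).$$
So $Y_k$ is bounded in probability under both laws, and it exceeds $a_{kn}$ with vanishing probability. □

The second example shows that the limit in Corollary 1.1 does not persist when the dimension is a higher power of the sample size.

**Proposition 5.2** *Let $P_0$ be uniform on $[0,1]$, let the $l_m$ be the Walsh functions in Paley's order, and let $k=\lfloor n^{1+\eta}\rfloor$ for a fixed $\eta>0$. Then for every $c$, and any tests $\phi$ with sizes $\alpha_n$,*
$$\inf_{P\in\mathcal A_n(c)}\mathrm E_P\,\phi\le\alpha_n+o(1).$$

**Proof** Write $b=b_k$. Choose powers of two $N$ between $2n$ and $\min(k,n^{3/2})$, with successive ratios between $b^6$ and $2b^6$. We can take their number $S$ to be of order $\log k/\log b$.

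For each $N$, let $q=q_N$ be the smallest multiple of $1/N$ that is at least $b\sqrt{2N}/(3n)$. Then $q\to0$ and $q\sim b\sqrt{2N}/(3n)$. Delete a uniformly chosen set of $qN$ of the $N$ dyadic intervals of length $1/N$. Let $p$ be the uniform density on what remains. It satisfies
$$4nH^2\ge4nq\ge\tfrac43\,b\sqrt{2N}.$$
Every positive density that is constant on these intervals belongs to $\mathbb F_{N-1}$. So for large $n$, $p$ is a limit in total variation of members of $\mathcal A_n(c)$.

Let $p,p'$ be independent such densities with $N\le N'$, and let $A,A'$ be the deleted sets. Then
$$\int pp'=1+\frac{P_0(A\cap A')-qq'}{(1-q)(1-q')} .$$
Given $A$, the variable $N'P_0(A\cap A')$ is hypergeometric with mean $qq'N'$. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Put $x=n/(N'(1-q)(1-q'))$, which is at most 1 for large $n$. We obtain
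$$\mathrm E\Big(\int pp'\Big)^n\le\exp\{qq'N'(e^x-1-x)\}\le\exp\Big\{\big(\tfrac29+o(1)\big)b^2\sqrt{N/N'}\Big\}.$$
For $N<N'$ this is $1+o(1)$. For $N=N'$ it is $(\log k)^{4/9+o(1)}=o(S)$.

Hence the likelihood ratio of the sample, averaged over $N$ and over the deleted set, has second moment $1+o(1)$ under $P_0$. The mixture and the null law of the sample therefore differ by $o(1)$ in total variation. □
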